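# On the Sample Complexity of Recovering Causal Relations from Bulk Gene Expression Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A bulk expression profile adds up the transcripts of $m$ cells. Luo, Sun and Zhang showed that this destroys the functional form of nonlinear causal models and can destroy their conditional independences. They concluded that causal relations are recoverable only in a linear regime. We show that nonlinearity does not prevent recovery, and we determine what recovery costs. Consider $d$ genes with levels in $\{0,\dots,L\}$, at most $s$ regulators per gene, arbitrary mechanisms, and a fixed faithfulness margin. The minimax number of bulk samples needed to recover the cellular Markov equivalence class is
$$\Theta\big(m^{(s+1)L-2}\log d\big).$$
The lower bound holds for exact counts with known cell numbers. Given two reference genes, the upper bound holds even when every sample has its own unknown cell number and size factor. Perturbing $r$ genes at a time lowers the exponent of $m$ by exactly $rL$, at the price of a factor $d^r$. For continuous additive noise models, orienting an edge with margin $\delta$ takes $\Theta(m^{K-2})$ samples, where $K$ is an integer of order $1/\delta$.

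## 1 Introduction

Genes regulate one another inside cells, but a bulk assay reports only totals over a cell population. Chu et al. [2] observed that conditional independence (CI) among genes need not pass to these totals. Luo, Sun and Zhang [1] recently formalized the problem through functional-form consistency and CI consistency. They proved that the former forces affine mechanisms, and they found little support for such mechanisms in real data.

Consistency asks whether the bulk variables obey the cellular model. It therefore decides whether an existing discovery algorithm can be run unchanged. It does not decide whether some other algorithm can find the cellular graph. Indeed, cumulants add over independent cells, so the law of a sum of $m$ bounded cells determines the law of one cell.

This familiar fact leaves three obstacles. The central limit theorem suppresses all cumulants beyond the second. Real samples have unknown cell numbers and are rescaled by data-dependent size factors. Finally, the number of genes is large, so estimation errors must not accumulate over the network. The question is thus quantitative: how many bulk samples are necessary and sufficient to recover the causal graph of the cells?

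**Contributions.** We answer this question up to constants, jointly in the number of cells and the number of genes (Theorem 4.2). The upper bound rests on two results. Cellular cumulants can be estimated from normalized data at the same rate as from raw data (Lemma 3.1). Marginals on $s+1$ genes, known to an accuracy independent of $d$, determine the equivalence class, even when hub genes have arbitrarily many targets (Theorem 4.3). We also determine the cost for continuous models (Theorems 4.4 and 4.5) and the benefit of perturbation data (Theorem 5.1), whose use is left open in [1].

## 2 Related Work

**Consistency under aggregation.** Sufficient conditions for CI to survive summation are known for linear models [1, 2], certain binary networks [3], and partially linear models [4]. These works do not give minimax rates for recovery when consistency fails.

**Estimation from pooled observations.** Recovering a density from sums by taking roots of characteristic functions is studied in [5, 6]. Cumulant generating functions are used to study deconvolution of transcript counts in [7].

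The closest work is a recent preprint on causal discovery from batched marginal tables [8]. For binary genes, a per-gene table is the same as a sum. We have not compared our results with its full text, so we claim no priority for the calibrated observational case $L=1$ or for the binary parity calculation behind Lemma 3.2. For $L\ge2$ the two observation models have different rates. Our upper-bound argument, applied to level indicators, gives $O(m^{s-1}\log d)$ for per-gene tables, which is below our lower bound for sums.

**Learning networks from small marginals.** Sparse networks have long been learned from low-order marginals [9, 10]. Adding the errors of $d$ local scores calls for accuracy of order $1/d$. Testing CI avoids this, but uses marginals on $s+2$ genes. Theorem 4.3 avoids both costs. Its proof uses the characteristic imsets of [11]. Our faithfulness assumption is a discrete, weakened form of restricted strong faithfulness [12]. The number of multi-gene perturbations needed for Boolean networks, without aggregation, is studied in [13].

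## 3 What Bulk Expression Retains After Normalization

### 3.1 Calibrated and normalized measurements

Let $V\in\mathbb R^d$ be the expression vector of one cell. As in [1], all cells are independent copies of $V$. Sample $\ell\in\{1,\dots,n\}$ contains $m_\ell\in[m,2m]$ cells, whose sum is $S_\ell$. The $m_\ell$ are arbitrary fixed integers, and the scale $m$ is known. We use two observation models.

* **Calibrated.** We observe $S_\ell$ and $m_\ell$. This includes the sum and mean aggregations of [1].
* **Normalized.** Each cell also carries two reference genes $V_a,V_b\in\{0,\dots,L\}$, independent of each other and of $V$. Their laws are known, with $\mathbb EV_a>0$ and $\operatorname{Var}V_b>0$. We observe only $c_\ell\,(S_\ell,S_{\ell a},S_{\ell b})$. The cell numbers $m_\ell$ and the factors $c_\ell>0$ are unknown, and $c_\ell$ may depend on the entire data set.

The second model covers counts per million and the DESeq2 size factors described in [1]. Throughout, statements about this model are for $m\ge m_0$. The constant $m_0$ and all other constants may then also depend on the reference laws.

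### 3.2 The cost of a cumulant

Write $\kappa_\alpha$ for the joint cumulant of $V$ with multi-index $\alpha$.

**Lemma 3.1 (Cumulant recovery).** *Let $V\in[-L,L]^d$, $K\ge2$, $\eta>0$ and $0<\rho\le1/3$. In either model, $Cm^{K-2}\log(d/\rho)$ samples suffice to estimate all $\kappa_\alpha$ with $|\alpha|\le K$ within $\eta$, with probability at least $1-\rho$. The constants $C,m_0$ depend only on $K,L,\eta$ and the reference laws.*

Dividing by gene $a$ removes the size factor. What remains is a mixture over unknown cell numbers, whose effect can be much larger than that of the cumulant we want. The even moments of the ratio of gene $b$ to gene $a$ measure this mixture accurately enough to remove it. The proof is in Appendix A.1.

The power $m^{K-2}$ cannot be improved. Let $B$ be the law of $q$ independent $\mathrm{Bin}(L,1/2)$ variables, and let $\chi(x)=(-1)^{x_1+\dots+x_q}$. Write $P^{*m}$ for the law of a sum of $m$ independent draws from $P$.

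**Lemma 3.2 (Hidden parity).** *Let $K=qL\ge2$. Let $P$ be a law on $\{0,\dots,L\}^q$ with $P\ge\gamma B$ for some $\gamma>0$. Put $Q=P+\theta\gamma\chi B$, where $|\theta|\le1/2$. Then, for every $m\ge1$,*
$$\mathrm{KL}(Q^{*m}\,\|\,P^{*m})\le C_{K,\gamma}\,m^{2-K}.$$

The proof is in Appendix A.2.

## 4 Recoverability of Causal Relations

### 4.1 Problem formulation

Fix a class of cellular models and a causal question about them. The *sample complexity* $n^*$ is the least $n$ for which some estimator errs with probability at most $1/3$. This must hold for every model in the class and all admissible cell numbers and size factors.

All lower bounds below use $m_\ell=m$ and $c_\ell=1$. The reference genes then carry no information, so the lower bounds apply to both observation models.

### 4.2 Recovering the conditional-independence structure

Write $H$ for entropy and $I$ for conditional mutual information.

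**Definition 4.1 (Faithful cellular networks).** The class $\mathcal P(d,s,L,\delta)$ consists of pairs $(G,P)$. Here $G$ is a directed acyclic graph (DAG) on $d$ genes with in-degree at most $s$, and $P$ is a law on $\{0,\dots,L\}^d$ that is Markov to $G$. For distinct $i,j$ and every set $T$ of at most $s$ other genes, we require
$$I(V_i;V_j\mid V_T)\ge\delta$$
whenever $i,j$ are adjacent, or are joined by a chain or fork $i-h-j$ with $h\notin T$.

The form of the mechanisms and the out-degrees are unrestricted.

**Theorem 4.2 (Sample complexity of bulk causal discovery).** *Fix $s,L\ge1$ and $0<\delta\le\delta_0(s,L)$. For $d\ge s+1$, in either observation model, the sample complexity of recovering the Markov equivalence class over $\mathcal P(d,s,L,\delta)$ satisfies*
$$c\,m^{(s+1)L-2}\log d\ \le\ n^*\ \le\ C\,m^{(s+1)L-2}\log d .$$
*The positive constants $c,C,m_0$ do not depend on $m$ or $d$. The upper bound holds for every $\delta>0$.*

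In the worst case, one single cell is thus worth order $m^{(s+1)L-2}$ bulk samples. The exponent vanishes only when $s=L=1$. This is the case of binary forests, which belongs to the setting studied in [3].

The exponent arises because a probability table on $s+1$ genes is determined by moments of total degree at most $(s+1)L$. The difficulty is that a CI test given $s$ parents involves $s+2$ genes, and estimating such tables costs an extra factor $m^L$. The next theorem shows that these tests are unnecessary.

**Theorem 4.3 (Dimension-free identification).** *Let $(G,P)$ and $(G',P')$ belong to $\mathcal P(d,s,L,\delta)$. Suppose that, for all sets $A$ of at most $s+1$ genes,*
$$|H_P(V_A)-H_{P'}(V_A)|\le\eta_0:=\frac{\delta^2}{2\cdot4^{s+1}(s+1)\,(\delta+\log(L+1))}.$$
*Then $G$ and $G'$ are Markov equivalent.*

The proof compares the likelihood scores of the two graphs. Their gap is at least proportional to the number of genes at which the graphs disagree. After cancellation, the number of entropy terms in the gap is at most proportional to that same number. A constant error per term therefore suffices. Both theorems are proved in Appendix B.

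### 4.3 Recovering functional causal models

For continuous variables, fix $d$ and $\Lambda\ge3$. Let $\mathcal D$ be the set of $\Lambda$-Lipschitz probability densities on $\mathbb R^d$ supported in $[-\Lambda,\Lambda]^d$. A yes-or-no causal question is a pair of nonempty classes $\mathcal H_0,\mathcal H_1\subset\mathcal D$. If their $L^1$ distance is zero, no finite number of single cells answers it uniformly. In every other case, bulk data answer it at a polynomial cost.

**Theorem 4.4 (The exponent of a causal question).** *Suppose $\mathcal H_0$ and $\mathcal H_1$ are at $L^1$ distance at least $\delta>0$. Let $K$ be the least integer such that no two densities, one from the closure of each class, share all moments of degree at most $K$. Then $K\le C_{d,\Lambda}/\delta$, and in either observation model*
$$n^*=\Theta\big(m^{\max(K-2,\,0)}\big),$$
*with constants depending on the two classes.*

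This applies to additive noise, post-nonlinear and CI hypotheses alike. For additive noise models (ANMs), the bound on $K$ has the correct order.

Take $d=2$. Let $\mathcal A_\to\subset\mathcal D$ consist of the laws with $Y=f(X)+E$, where $f$ is measurable and $E$ is independent of $X$. Let $\mathcal A_\leftarrow$ be its mirror image, obtained by exchanging the coordinates.

**Theorem 4.5 (Orienting an ANM).** *Let $\mathcal H_0$ consist of the members of $\mathcal A_\to$ at $L^1$ distance at least $\delta$ from $\mathcal A_\leftarrow$, and let $\mathcal H_1$ be its mirror image. For all sufficiently small $\delta$,*
$$c_\Lambda/\delta\le K\le C_\Lambda/\delta .$$

The direction of a nonlinear ANM is therefore recoverable even though its functional form is lost. However, no single power of $m$ suffices for all margins. The proofs are in Appendix C.

## 5 From Observation to Perturbation

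In a perturbation experiment, we choose a set $Z$ of at most $r$ genes and levels $x_Z$. All cells of one bulk sample are then drawn under $\mathrm{do}(V_Z=x_Z)$. The reference genes are unaffected.

Faithfulness is no longer needed. Let $\mathcal Q(d,s,L,\delta)$ be the class of causal Bayesian networks on $\{0,\dots,L\}^d$, with in-degree at most $s$, that satisfy two conditions:

* Every kernel entry $p_j(x_j\mid x_{\mathrm{pa}(j)})$ is at least $\delta$.
* For every edge $i\to j$, changing $x_i$ alone changes some entry of $p_j$ by at least $\delta$.

**Theorem 5.1 (Value of perturbations).** *Fix $1\le r\le s$ and $0<\delta\le2^{-L-1}$, and suppose $K_r:=(s+1-r)L\ge2$. Let $s+1\le d\le m^L$. For designs fixed in advance, in either observation model, the sample complexity of recovering the DAG over $\mathcal Q(d,s,L,\delta)$ is*
$$n^*=\Theta\big(d^{\,r}\,m^{K_r-2}\log d\big).$$
*Adaptive designs still require $\Omega(d^{\,r}m^{K_r-2})$ samples.*

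Each additional perturbed gene trades a factor $m^L$ for a factor $d$. The level of a perturbed gene is known in every cell, so it need not be reconstructed from moments, but the design has to hit the right gene. The proof is in Appendix D.

## 6 Conclusion

Bulk expression determines nonlinear cellular causal structure, even after size-factor normalization when reference genes are available. The price is $m^{K-2}$, where $K$ is the moment order needed to separate the competing causal explanations. We have computed this order exactly for sparse discrete networks, with and without perturbations, and up to a constant factor for additive noise models. Appendix E discusses the limitations.

## Appendix A. Proofs for Cumulant Recovery

### A.1 Proof of Lemma 3.1

Put $\varepsilon=m^{-1/2}$ and $\mu=\mathbb EV$, and let $\mu_a,\mu_b$ be the reference means. Define
$$\lambda_k(t)=\varepsilon^{k-2}\sum_{|\alpha|=k}\kappa_\alpha\frac{t^\alpha}{\alpha!}.$$
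Then $\lambda_1(t)=\sqrt m\,\mu\cdot t$, and $\lambda_2,\dots,\lambda_K$ have bounded coefficients. All series in $t$ are formal and truncated above degree $K$. Implicit constants depend only on $K$, $L$ and the reference laws.

**Step 1: one sample.** Fix $\ell$, write $S=S_\ell$, and put $\tau=m/m_\ell\in[1/2,1]$. In the normalized model, let $\zeta=m_\ell/S_a$ if $S_a>0$, and $\zeta=0$ otherwise. In the calibrated model, set $\zeta=\mu_a=1$ and omit gene $b$. Define
$$R_j=\zeta S_j/m_\ell,\qquad W_j=\sqrt m\,(R_j-\mu_j/\mu_a),\qquad w=\sqrt m\,(\zeta-1/\mu_a).$$
The vector $R=(R_1,\dots,R_d)$ is observable in both models. In the normalized model, $W_b$ is observable too. Since $\zeta$ is independent of $S$, additivity of cumulants gives
$$\mathbb E\,e^{\sqrt m\,t\cdot R}=\mathbb E\exp\Big(\sum_{k=1}^K\tau^{k-1}\zeta^k\lambda_k(t)\Big).\tag{1}$$

**Step 2: moment expansions.** Let $U_j=\sqrt m\,(S_j/m_\ell-\mu_j)$. The cumulants of $U$ of order $k\ge2$ are $\tau^{k-1}\varepsilon^{k-2}$ times those of a cell. Hence each moment of $U$ is a polynomial in $(\tau,\varepsilon)$ with bounded coefficients. In the calibrated model, $W=U$ and $w=0$.

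In the normalized model, Hoeffding's inequality shows that $|\varepsilon U_a|\le\mu_a/2$ outside an event of probability at most $2e^{-cm}$. Because $0\le\zeta\le2m$, all our variables are bounded by a power of $m$. The exceptional event therefore contributes $O(\varepsilon^K)$ to any fixed moment. Outside it,
$$w=-\frac{U_a}{\mu_a(\mu_a+\varepsilon U_a)},\qquad W_j=\frac{U_j-(\mu_j/\mu_a)U_a}{\mu_a+\varepsilon U_a}.$$
So $w$ and the $W_j$ have bounded moments of every fixed order.

Expand the denominators to $K$ terms. Every fixed moment of $w$ or of $W_b$ is then a known polynomial in $(\tau,\varepsilon)$, up to $O(\varepsilon^K)$. At $\varepsilon=0$ only second cumulants remain, so the polynomial for $\mathbb EW_b^{2u}$ reduces to $\beta_u\tau^u$, where
$$\beta_u=(2u-1)!!\,\Big(\operatorname{Var}\big(V_b-(\mu_b/\mu_a)V_a\big)\big/\mu_a^2\Big)^u>0.$$

We claim that for every polynomial $F$ there is a polynomial $p$ with
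$$\mathbb E\,p(W_b,\varepsilon)=F(\tau,\varepsilon)+O(\varepsilon^K).\tag{2}$$
It suffices to treat $F=\varepsilon^v\tau^u$, and we use downward induction on $v$. For $v\ge K$, take $p=0$. For $v<K$, the expectation of $\varepsilon^vW_b^{2u}/\beta_u$ is $F$, plus a polynomial divisible by $\varepsilon^{v+1}$, plus $O(\varepsilon^K)$. The induction hypothesis removes the middle term.

**Step 3: the unknown cell numbers.** Take a block of $n_0$ samples. For a polynomial $f(\tau,w)$, let $\nu[f]$ be the block average of $\mathbb Ef(\tau,w)$. We construct an observable linear functional $\hat\nu$ on polynomials of degree at most $K$ in each variable, with $\hat\nu[1]=1$.

In the calibrated model, take $\hat\nu=\nu$ and put $\xi=n_0^{-1/2}$. In the normalized model, put $\xi=n_0^{-1/2}+\varepsilon^K$. By Step 2, each $\mathbb E\,\tau^uw^v$ equals $\mathbb E\,p_{uv}(W_b,\varepsilon)+O(\varepsilon^K)$ for a known polynomial $p_{uv}$, with $p_{00}=1$. Let $\hat\nu[\tau^uw^v]$ be the block average of $p_{uv}(W_b,\varepsilon)$.

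**Step 4: the estimator.** Regard $\zeta=1/\mu_a+\varepsilon w$ as a polynomial in $w$. Define homogeneous polynomials $\hat\lambda_k$, of degree $k$, by
$$\frac1{n_0}\sum_\ell e^{\sqrt m\,t\cdot R_\ell}=\hat\nu\Big[\exp\Big(\sum_k\tau^{k-1}\zeta^k\hat\lambda_k(t)\Big)\Big].\tag{3}$$
The system is triangular in the degree, with pivots $\hat\nu[\tau^{k-1}\zeta^k]$. If a pivot vanishes, output zero. Read off $\hat\kappa_\alpha$ from $\hat\lambda_{|\alpha|}$.

Fix $\alpha$. Its estimate uses only the reference genes and the genes in the support of $\alpha$, so we may restrict $t$ to at most $K$ coordinates. Put
$$\Phi(t)=\exp\Big(w\,\mu\cdot t+\sum_{k\ge2}\tau^{k-1}\zeta^k\lambda_k(t)\Big).$$
Its coefficients are polynomials in $(\tau,w)$ with bounded coefficients. Multiplying (1) by $e^{-\lambda_1(t)/\mu_a}$ gives $\mathbb Ee^{t\cdot W}=\mathbb E\Phi(t)$.

Apply Chebyshev's inequality to boundedly many averages. With probability at least $3/4$, we have $\hat\nu-\nu=O(\xi)$ on all the monomials, and
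$$\frac1{n_0}\sum_\ell e^{t\cdot W_\ell}=\nu[\Phi(t)]+O(\xi)$$
coefficientwise. Work on this event. Set $e_k=\hat\lambda_k-\lambda_k$, and multiply (3) by $e^{-\lambda_1(t)/\mu_a}$. We obtain
$$\hat\nu\Big[\Phi(t)\Big(\exp\Big(\sum_k\tau^{k-1}\zeta^ke_k(t)\Big)-1\Big)\Big]=O(\xi).$$
The part of degree $k$ is $\hat\nu[\tau^{k-1}\zeta^k]\,e_k$, plus terms with bounded coefficients that each contain at least one of $e_1,\dots,e_{k-1}$.

For small $\xi$, the pivots are bounded below. This is clear in the calibrated model. In the normalized model, it holds because $\tau\ge1/2$, and $\zeta\ge1/L$ with probability at least $\Pr(V_a>0)$. Induction on $k$ now gives $e_k=O(\xi)$. Hence
$$|\hat\kappa_\alpha-\kappa_\alpha|\le Cm^{K/2-1}\xi.$$
This is at most $\eta$ when $n_0\ge C_\eta m^{K-2}$ and, in the normalized model, $m\ge m_0$.

**Step 5: all cumulants.** Use $\lceil8\log(Kd^K/\rho)\rceil$ disjoint blocks and take coordinatewise medians. By Hoeffding's inequality, each median fails with probability at most $\rho/(Kd^K)$. There are at most $Kd^K$ cumulants, so a union bound finishes the proof. ∎

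### A.2 Proof of Lemma 3.2

Declare each cell *special* with probability $\gamma$. A special cell has law $B$ under $P$ and law $(1+\theta\chi)B$ under $Q$. The other cells have the same law in both cases.

Represent each coordinate of a special cell as the number of minus signs among $L$ signs. With $M$ special cells, this gives an $M\times K$ array $\sigma$ of signs. It is uniform under $P$. Under $Q$ its relative density is
$$\prod_{c=1}^M\Big(1+\theta\prod_{k=1}^K\sigma_{ck}\Big)=\sum_{A\subset[M]}\theta^{|A|}\prod_{k=1}^K\prod_{c\in A}\sigma_{ck}.$$

Reveal $M$, all other cells, and the $K$ column sums of $\sigma$. These determine the bulk sample. Let $E_{u,k}$ be the elementary symmetric polynomial of degree $u$ in column $k$. It is a function of that column's sum. Under $P$ the columns are independent and their entries are exchangeable, so the likelihood ratio of the revealed data is
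$$\sum_{u=0}^M\theta^u\binom Mu^{1-K}\prod_{k=1}^KE_{u,k}.$$
Under $P$, $\mathbb E\,E_{u,k}E_{v,k}=\binom Mu\mathbf 1\{u=v\}$. Given $M$, the chi-square divergence is therefore exactly
$$\sum_{u=1}^M\theta^{2u}\binom Mu^{2-K}.$$
This is always at most $1/3$. For $M\ge1$ it is also at most $M^{2-K}+4^{-M}$. The law of $M$ is $\mathrm{Bin}(m,\gamma)$ under both hypotheses, and $\Pr(M<\gamma m/2)\le e^{-\gamma m/8}$. Since KL is at most the chi-square divergence, averaging over $M$ and applying data processing proves the lemma. ∎

### A.3 A form of Fano's inequality

Let $Q_0,\dots,Q_N$ be the laws of the data under hypotheses with distinct correct answers, where $N\ge1$. If an estimator errs with probability at most $1/3$ under each, then
$$\frac1N\sum_{u=1}^N\mathrm{KL}(Q_u\|Q_0)\ge\frac13\log(2N).\tag{4}$$
Indeed, consider the event that the estimator returns answer $u$. Its probability, averaged over $u\ge1$, is at least $2/3$ under $Q_u$ and at most $1/(3N)$ under $Q_0$. Data processing and convexity bound the left side of (4) below by $\frac23\log(2N)-\frac13\log(3-1/N)$. Finally, $3-1/N\le2N$.

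## Appendix B. Proofs for the Conditional-Independence Structure

### B.1 Proof of Theorem 4.3

Write $\mathrm{pa}$ and $\mathrm{pa}'$ for parents in $G$ and $G'$. Call $\{i,j\}$ a *defect of $G'$* if $i,j$ are nonadjacent in $G'$ and one of the following holds:

* $i,j$ are adjacent in $G$;
* for some $h$, we have $i\to h\leftarrow j$ in $G'$, while $i-h-j$ is a chain or fork in $G$.

Define defects of $G$ symmetrically, and let $D$ be the set of endpoints of all defects. If $D$ is empty, the graphs have the same skeleton and the same unshielded colliders, so they are Markov equivalent [14].

For a law $Q$, put $F_G(Q)=\sum_jH_Q(V_j\mid V_{\mathrm{pa}(j)})$. Define
$$J_1=F_{G'}(P)-F_G(P),\qquad J_2=F_G(P')-F_{G'}(P'),\qquad J=J_1+J_2 .$$

**Step 1: a lower bound on $J$.** Fix a topological order of $G'$, and let $\mathrm{pre}(j)$ be the set of predecessors of $j$. Since $F_G(P)=H_P(V)$, the chain rule gives
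$$J_1=\sum_j\Delta_j,\qquad \Delta_j=I_P(V_j;V_{\mathrm{pre}(j)}\mid V_{\mathrm{pa}'(j)})\ge0.$$
Let $\{i,j\}$ be a defect of $G'$. The set $\mathrm{pa}'(i)$ omits $j$, and in the second case it also omits $h$. The same holds with $i,j$ exchanged. Definition 4.1 therefore gives
$$I_P(V_i;V_j\mid V_{\mathrm{pa}'(i)})\ge\delta,\qquad I_P(V_i;V_j\mid V_{\mathrm{pa}'(j)})\ge\delta.\tag{5}$$

Let $D_1$ be the set of endpoints of defects of $G'$. Let $Y\subset D_1$ consist of the genes that are the later endpoint of some such defect. By (5), $\Delta_j\ge\delta$ for $j\in Y$, so $|Y|\le J_1/\delta$.

Each $i\in D_1\setminus Y$ forms a defect with a member of $Y$. Hence
$$\delta\le I_P(V_i;V_Y,V_{\mathrm{pre}(i)}\mid V_{\mathrm{pa}'(i)})=\Delta_i+I_P(V_i;V_Y\mid V_{\mathrm{pre}(i)}).$$
Summed over all genes $i$, the last terms equal $H_P(V_Y)\le|Y|\log(L+1)$. Thus
$$\delta|D_1|\le J_1+|Y|\log(L+1)\le J_1\Big(1+\frac{\log(L+1)}\delta\Big).$$
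Adding the symmetric bound for $J_2$ gives
$$|D|\le\frac{\delta+\log(L+1)}{\delta^2}\,J.\tag{6}$$

**Step 2: cancellation in $J$.** Let $\mathcal C(G)$ be the family of sets $\{j\}\cup T$ with $T\subset\mathrm{pa}(j)$. By acyclicity, such a set determines $j$. Put
$$\phi_Q(A)=\sum_{T\subset A}(-1)^{|A\setminus T|}H_Q(V_T).$$
Möbius inversion gives $F_G(Q)=\sum_{A\in\mathcal C(G)}\phi_Q(A)$. Sets common to $\mathcal C(G)$ and $\mathcal C(G')$ cancel in $J$. Every other set in their union contributes $\pm(\phi_P(A)-\phi_{P'}(A))$. Therefore
$$J\le2^{s+1}\eta_0\,|\mathcal C(G)\,\triangle\,\mathcal C(G')|.\tag{7}$$

**Step 3: counting the remaining sets.** Let $A\in\mathcal C(G)\setminus\mathcal C(G')$, and let $h\in A$ satisfy $A\setminus\{h\}\subset\mathrm{pa}(h)$. We claim that $h$ lies in $D$ or is a $G'$-parent of a member of $D$.

Suppose $h\notin D$. Then $h$ is adjacent in $G'$ to every other member of $A$. Let $j$ be the last member of $A$ in the order of $G'$. Since $A\notin\mathcal C(G')$, some $i\in A\setminus\{j\}$ is nonadjacent to $j$ in $G'$. It follows that $h\notin\{i,j\}$ and that $h\to j$ in $G'$.

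If $i,j$ are adjacent in $G$, they form a defect of $G'$. Otherwise they form a defect of $G$, because $i\to h\leftarrow j$ in $G$ while $i-h\to j$ in $G'$. In both cases $j\in D$, which proves the claim.

There are thus at most $(s+1)|D|$ choices of $h$, and at most $2^s$ sets for each. By symmetry,
$$|\mathcal C(G)\,\triangle\,\mathcal C(G')|\le2^{s+1}(s+1)|D|.$$
Together with (6) and (7), this gives $0\le J\le J/2$. So $J=0$, and $D$ is empty by (6). ∎

### B.2 Proof of Theorem 4.2

Put $K=(s+1)L$.

**Upper bound.** Apply Lemma 3.1 with accuracy $\eta$. Output the equivalence class of any $(G',P')\in\mathcal P(d,s,L,\delta)$ whose cumulants of order at most $K$ are within $\eta$ of the estimates. On the success event, the true pair qualifies, and the cumulants of $P$ and $P'$ differ by at most $2\eta$.

Moments are fixed polynomials in cumulants. By Lagrange interpolation, the indicator of a configuration of at most $s+1$ genes is a polynomial of total degree at most $K$. So all marginal tables on at most $s+1$ genes differ entrywise by at most $C_{s,L}\eta$. Entropy is uniformly continuous on a finite simplex. Theorem 4.3 therefore applies once $\eta$ is small in terms of $s,L,\delta$.

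**Lower bound.** Let $G_1$ be the complete DAG with order $1<\dots<s+1$. Obtain $G_0$ by deleting the edge $s\to s+1$. The only d-separation of two genes in $G_0$ is that of $s$ and $s+1$ given $\{1,\dots,s-1\}$.

Almost every discrete parametrization of a DAG is faithful [15]. Choose a strictly positive law $P_0$ that is Markov and faithful to $G_0$, and choose $\gamma>0$ with $P_0\ge\gamma B$, where $q=s+1$. Put $P_1=P_0+\theta\gamma\chi B$ for a small fixed $\theta>0$.

Every quantity $I(V_i;V_j\mid V_T)$ that is positive under $P_0$ stays positive under $P_1$, by continuity. For the remaining one, consider the table of $(V_s,V_{s+1})$ on the slice $V_1=\dots=V_{s-1}=0$. Under $P_0$ it is $uv^\top$, with $u,v$ positive vectors. The perturbation adds a nonzero multiple of $zz^\top$, where $z_x=(-1)^x\binom Lx$. Since $z$ is proportional to neither $u$ nor $v$, the new table has rank two. That conditional mutual information is therefore positive too.

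Let $\delta_0$ be the least of these finitely many positive values under $P_0$ and $P_1$. Then $(G_0,P_0)$ and $(G_1,P_1)$ satisfy Definition 4.1 for $\delta\le\delta_0$.

Divide the genes into $N=\lfloor d/(s+1)\rfloor$ independent blocks, leaving any remaining genes isolated. Under hypothesis $0$, every block follows $P_0$. Under hypothesis $u$, block $u$ follows $P_1$ instead. All these networks belong to the class and have distinct skeletons. Lemma 3.2 and (4) give
$$Cn\,m^{2-K}\ge\tfrac13\log(2N)\ge c_s\log d.\qquad∎$$

## Appendix C. Proofs for Functional Causal Models

### C.1 Proof of Theorem 4.4

**The bound on $K$.** Suppose $p,q\in\mathcal D$ share all moments of degree at most $k\ge1$, and put $h=p-q$. Jackson's theorem [16] gives a polynomial $\pi$ of degree at most $k$ with $|h-\pi|\le C_{d,\Lambda}/k$ on the cube. Hence
$$(2\Lambda)^{-d}\|h\|_1^2\le\int h^2=\int h(h-\pi)\le\frac Ck\|h\|_1 .$$
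So $\|h\|_1\le C'/k$. Since $\delta\le2$, this yields $K\le C''/\delta$.

**Upper bound.** The closures of the two classes are compact subsets of $\mathcal D$, by the Arzelà–Ascoli theorem. Their vectors of cumulants of order at most $K$ form disjoint compact sets, which are at positive distance. Apply Lemma 3.1 with order $\max(K,2)$.

**Lower bound.** We may assume that $K\ge3$ and that $m$ is large. Choose $p_0,p_1$ in the two closures with equal moments through degree $K-1$. For fixed $n$ and $m$, error probabilities are $L^1$-continuous in the cellular density. A valid test therefore also distinguishes $p_0$ from $p_1$. Standardize their common mean and covariance, and let $f_0,f_1$ be the densities of the normalized sums.

We use the local Edgeworth expansion [17, Theorem 19.2]. For a bounded, compactly supported, standardized density and any integer $v\ge3$, the density $f$ of the normalized sum satisfies
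$$\sup_x(1+|x|^v)\,|f(x)-g(x)|=o(m^{-(v-2)/2}),\qquad g=\varphi\Big(1+\sum_{k=1}^{v-2}m^{-k/2}\pi_k\Big).$$
Here $\varphi$ is the standard Gaussian density, and the polynomial $\pi_k$ depends only on cumulants of order at most $k+2$.

Take $v=2K+d$, and let $g_0,g_1$ be the two expansions. Then $\|f_i-g_i\|_1=O(m^{2-K})$. Also, $|g_0-g_1|$ is at most $m^{-(K-2)/2}\varphi$ times a fixed polynomial in $|x|$.

On $\Omega=\{|x|\le\log m\}$, both expansions exceed $\varphi/2$ for large $m$. Outside $\Omega$, each $f_i$ has mass $O(m^{2-K})$. Using $(\sqrt x-\sqrt y)^2\le|x-y|$ to replace $f_i$ by $g_i$ on $\Omega$, we obtain
$$\int(\sqrt{f_0}-\sqrt{f_1})^2\le3\int_\Omega\frac{(g_0-g_1)^2}{\varphi}+O(m^{2-K})=O(m^{2-K}).$$
The squared total variation distance between the laws of $n$ samples is at most $n$ times this integral. A valid test needs distance at least $1/3$, so $n\ge cm^{K-2}$. ∎

### C.2 Proof of Theorem 4.5

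The upper bound follows from Theorem 4.4. The lower bound uses the Fourier zeros of B-splines, as in [18].

**Construction.** Fix an integer $N\ge1$ and put $f(x)=\cos(2\pi Nx)/(2\pi N)$. Let $E$ be the sum of a triangular variable on $[-1,1]$ and $N+1$ uniform variables on $[-\frac1{2N},\frac1{2N}]$, all independent. Let $E'$ be a copy of $E$, and let $U$ be uniform on $[0,1]$, with $E,E',U$ independent. Set
$$X=E'+f(U),\qquad Y=f(X)+E.$$
Both variables lie in $[-3,3]$. The densities of $X$ and $E$ are bounded by 1 and are 1-Lipschitz, and $f$ is 1-Lipschitz. So the joint density $p$ is 3-Lipschitz and belongs to $\mathcal A_\to$.

**Matching moments.** The characteristic function of $X$ vanishes to order at least $N+1$ at every nonzero multiple of $2\pi N$. Thus $\mathbb E[X^ue^{2\pi\mathrm iNkX}]=0$ for $u\le N$ and integers $k\ne0$. Expanding powers of $f$ as trigonometric polynomials gives
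$$\mathbb E[X^uY^v]=\mathbb E[X^u]\,\mathbb E[(f(U)+E)^v]=\mathbb E[X^u]\,\mathbb E[X^v]\qquad(u\le N,\ v\ge0).\tag{8}$$
Hence $p$ and its mirror image share all moments of degree at most $N$. Since $\mathbb EX=0$ and $Y$ is bounded, (8) also gives $\mathbb E_p[X\mid Y]=0$.

**Distance from every reverse model.** Let $q\in\mathcal A_\leftarrow$. Write $q(x,y)=q_Y(y)\,e(x-g(y))$, with the noise density $e$ centered. Then $g(y)=\mathbb E_q[X\mid Y=y]$, so
$$\mathbb E_q|g(Y)|=\int\Big|\int x\,(q-p)(x,y)\,dx\Big|\,dy\le\Lambda\|p-q\|_1.$$
A positive-measure set of values $y$ has $q_Y(y)\ge1/(2\Lambda)$. A section of $q$ at such a value shows that $e$ is $2\Lambda^2$-Lipschitz and supported in an interval of length $2\Lambda$. Therefore $\|e(\cdot-t)-e\|_1\le4\Lambda^3|t|$.

It follows that $q$, and hence $p$, is within $C\|p-q\|_1$ of the product density $e(x)q_Y(y)$. The bounded variables $\cos(2\pi NX)$ and $Y$ have covariance zero under this product, and covariance $1/(4\pi N)$ under $p$. Thus $\|p-q\|_1\ge c_\Lambda/N$.

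For $N=\lfloor c_\Lambda/\delta\rfloor$, we have $p\in\mathcal H_0$, and its mirror image lies in $\mathcal H_1$. By (8), $K\ge N+1$. ∎

## Appendix D. Proof of Theorem 5.1

**Upper bound.** Run each of the $O(d^r)$ possible experiments $Cm^{K_r-2}\log d$ times. By Lemma 3.1, interpolation and a union bound, we can estimate all probabilities
$$P(x_A\mid\mathrm{do}\,x_Z),\qquad |Z|\le r,\quad|A|\le s+1-r,\quad A\cap Z=\emptyset,$$
to any fixed accuracy. It remains to show that two networks $(G,P)$ and $(G',P')$ in the class have the same DAG if these probabilities agree within a small constant $\eta$.

Under any intervention, every configuration of $u$ unperturbed genes has probability at least $\delta^u$. Fix $j$, and put $T=\mathrm{pa}(j)$ and $T'=\mathrm{pa}'(j)$. For any $Z\subset T$ of size $\min(r,|T|)$,
$$\big|p_j(x_j\mid x_T)-P'(x_j\mid x_{T\setminus Z},\mathrm{do}\,x_Z)\big|\le\eta':=2\eta\delta^{-s}.\tag{9}$$
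Choose $\eta$ so that $2\eta'<\delta^{2s+1}$.

Fix a topological order of $G'$. If $T\neq\emptyset$, let $i$ be its last member and choose $Z\ni i$. If $i$ came after $j$, the second term in (9) would not depend on $x_i$. Then $x_i$ would change $p_j$ by at most $2\eta'<\delta$, a contradiction. So the order is also topological for $G$.

Now fix $x_j$ and $x_{T\cap T'}$. Regard $p_j$ as a function $f$ of $x_{T\setminus T'}$, and $p'_j$ as a function $f'$ of $x_{T'\setminus T}$. Since $T$ precedes $j$, the second term in (9) is an average of all the values of $f'$, with each weight at least $\delta^{2s}$. Writing $\operatorname{osc}=\max-\min$, we get
$$\max f\le\max f'-\delta^{2s}\operatorname{osc}f'+\eta'.$$
Adding the symmetric inequality gives $\operatorname{osc}f+\operatorname{osc}f'<\delta$. This holds for all $x_j$ and $x_{T\cap T'}$, so the edge-strength condition forces $T=T'$.

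**Lower bound.** Let $\beta$ be the mass function of $\mathrm{Bin}(L,1/2)$. In the null network, the genes are independent with law $\beta$. For each $s$-subset $T\subset[d-1]$, form an alternative by giving gene $d$ the kernel
$$p_d(x_d\mid x_T)=\beta(x_d)\Big(1+\tfrac13(-1)^{x_d+\sum_{i\in T}x_i}\Big).$$
All these networks belong to $\mathcal Q(d,s,L,\delta)$.

Consider an experiment on $Z$. If $d\in Z$, the null and the alternative agree. Otherwise put $u=|Z\cap T|$. The $s+1-u$ unperturbed genes of $T\cup\{d\}$ have law $B$ under the null and $(1\pm\chi/3)B$ under the alternative. All other genes are independent of them and have the same law under both.

Apply Lemma 3.2 with $(\gamma,|\theta|)=(1,1/3)$, and then with the roles exchanged and $(\gamma,|\theta|)=(2/3,1/2)$. The KL divergence of one bulk sample, in either direction, is at most $Cm^{2-(s+1-u)L}$.

For uniformly random $T$, $\Pr(|Z\cap T|=u)\le C_sd^{-u}$. Since $m^L\ge d$, the divergence averaged over $T$ is at most
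$$C\,m^{2-(s+1)L}\sum_{u=0}^r(m^L/d)^u\le C'd^{-r}m^{2-K_r}.\tag{10}$$
For a fixed design, divergences add over samples. Inequality (4), with $N=\binom{d-1}s\ge d-s$, gives $n\ge c\,d^rm^{K_r-2}\log d$.

For an adaptive design, apply the chain rule to $\mathrm{KL}(\text{null}\,\|\,\text{alternative }T)$. The experiments are then averaged under the null, whose law does not depend on $T$. So (10) still bounds the average contribution of each sample. Each total divergence is at least $\frac13\log2$, by (4) with $N=1$. Hence $n\ge c\,d^rm^{K_r-2}$. ∎

## Appendix E. Limitations and Discussion

### E.1 Discussion

The consistency theorems of [1] are unaffected, and standard algorithms can still fail when applied directly to bulk variables. Our lower bounds also support caution in practice. With millions of cells per sample and many expression levels, the worst-case cost is prohibitive for every method. The rates identify two remedies, smaller pools and perturbations, and measure the gain from each.

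### E.2 Limitations

First, the rates in Theorems 4.2 and 5.1 are sharp in $m$ and $d$, but we have not optimized their dependence on $s$, $L$ and $\delta$.

Second, the estimator in Theorem 4.2 uses exhaustive search. Thresholding conditional mutual informations on $s+2$ genes takes time polynomial in $d$, but uses a factor $m^L$ more samples. We do not know whether the optimal rate is attainable in polynomial time.

Third, we keep the assumption of [1] that cells are independent and identically distributed. We do not model biological variation between samples or sequencing noise. The normalized model also requires two reference genes with known laws.
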